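# Non-Bayesian Quickest Detection When the Battery Is the Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quickest change detection by an energy harvesting sensor whose working memory is erased in every slot in which it is unpowered. Only the level of a battery of capacity $C$ and a register with $M\ge1$ possible values survive such a slot. For fixed $C$ and $M$ and any i.i.d. energy arrivals, we show that the minimax delay at average run length (ARL) $\gamma$ is $\Theta(\gamma^{1/\beta})$ under both Lorden's and Pollak's criteria. The exponent $\beta$ is explicit and has one term for each battery level. It is attained by a scheme that records its evidence by draining the battery. For Bernoulli arrivals, spending energy as it arrives is worse by a power of $\gamma$. We then find the capacity that restores a delay of order $\log\gamma$. For bounded arrivals and fixed $M$, it is of order $\log\gamma$, $(\log\gamma)^{1/3}$ or $\log\log\gamma$, according as the mean harvest per slot is below, equal to or above the cost of one sample.

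## I. Introduction

A sensor that lives on harvested energy cannot observe its environment in every slot. Geng and Lai [1] added this constraint to the change detection problems of Lorden [2] and Pollak [3]. Their sensor samples whenever it has energy and applies the cumulative sum (CUSUM) test to the samples. For a fixed battery this is first order optimal, and the delay is proportional to $\log\gamma$.

That scheme carries the CUSUM statistic through the slots in which the sensor has no power. Real devices do not get this for free, since volatile state is lost at each power failure [4]. In this paper, we ask what can be achieved when an unpowered slot erases the working memory.

One quantity always survives, namely the battery level. Moreover, the energy missing from the battery obeys a reflected recursion of the same form as CUSUM. The sensor can therefore keep a record by spending energy. This competes with the usual role of the battery, because charge that is kept as a record cannot be spent on prolonging a run of samples.

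We first consider a fixed battery and determine the minimax delay up to a constant factor. The delay is a power of $\gamma$, and each battery level contributes to the exponent according to how long the charge above that level can keep the sensor running. We then let the battery and the register grow with $\gamma$ and determine when the delay is again logarithmic.

Earlier work on detection with harvested energy includes the Bayesian problem [5], refined asymptotics of CUSUM under continuous arrivals [6], and quantized multi-sensor schemes [7]. Skipping samples to meet a duty cycle constraint is studied in [8]. In all of these the statistic persists between samples, and we know of no earlier result for the model below.

A second line of work, begun by Hellman and Cover [9] and surveyed in [10], treats inference by finite automata. Our scheme borrows their counter that moves only on extreme likelihood ratios. The use of spanning trees in finite-memory lower bounds goes back to Leighton and Rivest [11], and we combine it with the cycle decomposition of Edmonds [12] and Freidlin and Wentzell [13]. What is new here is that the memory is also the energy supply, so the evidence that can be gathered from a state depends on the state. Capacitor charge has been used in hardware to keep time across outages [14].

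Section II gives the model. Section III treats a fixed battery and Section IV a growing one. Section V contains examples, and Section VI concludes. Proofs are in the appendices.

## II. Problem Formulation

The variables $X_1,X_2,\dots$ are independent, with density $f_0$ before an unknown time $t$ and density $f_1$ from $t$ on. We write $P_t,\mathbb E_t$ for the corresponding law and expectation, with $t=\infty$ meaning no change. The two distributions are distinct and mutually absolutely continuous. Put $L=f_1/f_0$, $l=\log L$ and
$$\psi(u)=\mathbb E_1[L(X_1)^u].$$
We assume that $\{u:\psi(u)<\infty\}$ is open. This holds for finite alphabets and for changes in a Gaussian mean or variance.

The function $\psi$ is strictly convex, equals $1$ at $-1$ and $0$, and tends to infinity at both ends of its domain. Hence for $0<\rho<1$ there are unique numbers $\alpha^+(\rho)>0$ and $\alpha^-(\rho)>1$ with
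$$\psi(\alpha^+(\rho))=\psi(-\alpha^-(\rho))=1/\rho .$$
Both are continuous and strictly decreasing in $\rho$.

The energy model is that of [1]. The arrivals $\nu_k\in\{0,1,2,\dots\}$ are i.i.d. and independent of the $X_k$, with $p_0=P(\nu_k=0)\in(0,1)$. After seeing $\nu_k$, the sensor chooses $\mu_k\in\{0,1\}$, and it observes $X_k$ if $\mu_k=1$. The battery level $E_k=\min\{C,E_{k-1}+\nu_k-\mu_k\}$ must stay nonnegative. Equivalently, the *deficit* $Y_k=C-E_k$ satisfies
$$Y_k=(Y_{k-1}+\mu_k-\nu_k)^+\le C .$$

A slot with $\mu_k=0$ is *idle*. A *cycle* is a run of consecutive samples, possibly empty, together with the idle slot that follows it. An alarm ends the current cycle at once. The *state* at the start of a cycle consists of the deficit and the content of a non-volatile register with $M$ values. Thus $M=1$ means that there is no register. There are $R=M(C+1)$ states, and $c(j)$ denotes the deficit of state $j$. The initial state is arbitrary.

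A strategy is *volatile* if each decision is a function of the state in which the current cycle began, the arrivals and samples seen in this cycle, and random numbers drawn in this cycle. The decisions are whether to sample, whether to raise the alarm at the end of the slot, and what to leave in the register at the idle slot. Memory and computation within a cycle are unlimited. The same functions are used in every cycle, so the sensor has no clock. This is the usual convention for finite memory [9], [10].

Let $T$ be the alarm time, $N$ the number of samples taken up to $T$, and $\mathcal F_k$ the entire history up to slot $k$. Lorden's and Pollak's delays are
$$d_L=\sup_t\operatorname{ess\,sup}\mathbb E_t[(T-t+1)^+\mid\mathcal F_{t-1}],\qquad d_P=\sup_t\mathbb E_t[T-t+1\mid T\ge t].$$
Following [1], we consider the algorithm level constraint $\mathbb E_\infty N\ge\gamma$ and the system level constraint $\mathbb E_\infty T\ge\gamma$. We write $D^*(\gamma)$ for the infimum of either delay, under either constraint, over volatile strategies. Our results hold for all four choices. Since $d_P\le d_L$ and $N\le T$, it suffices to prove lower bounds for $d_P$ under $\mathbb E_\infty T\ge\gamma$, and upper bounds for $d_L$ under $\mathbb E_\infty N\ge\gamma$.

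## III. Optimal Delay for a Fixed Battery

In this section and Appendices A–C, $K$ denotes a constant that may change from line to line. It depends only on $f_0,f_1,C,M$ and the arrival law. The symbol $\asymp$ means equality up to such factors.

Suppose the sensor starts with deficit $y\le c$ and samples in every slot. Let $\zeta_c(y)$ be the first slot in which this would push the deficit above $c$. Then $P(\zeta_c(y)>n)=(Q_c^n\mathbf 1)(y)$, where
$$Q_c(y,y')=P\big((y+1-\nu_1)^+=y'\big),\qquad 0\le y,y'\le c .$$
From any history, the current cycle ends within mean time $\mathbb E\zeta_C(0)<\infty$. Let $\rho_c$ be the spectral radius of $Q_c$, and put $q_c(n)=P(\zeta_c(c)>n)$ and $S_n=\sum_{i\le n}l(X_i)$.

**Proposition III.1.** *(a) We have $1-p_0=\rho_0\le\rho_1\le\dots<1$, and $q_c(n)\asymp\rho_c^{\,n}$ for $c\le C$.*

*(b) Let $c\le C$. Suppose that $\rho_c<\rho<1$ and $y\le c$, or that $\rho=\rho_c$ and $y=c$. Then for either sign and all real $x$,*
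$$P_1\Big(\max_{0\le n\le\zeta_c(y)}\pm S_n>x\Big)\le Ke^{-\alpha^\pm(\rho)x},$$
*where $K$ may also depend on $\rho$.*

*Proof.* See Appendix A. ∎

Define $\alpha_c^\pm=\alpha^\pm(\rho_c)$ and
$$w_c=\frac1{\alpha_c^+}+\frac1{\alpha_c^-},\qquad \beta=1-\frac1{\alpha_0^-}+M\sum_{c=0}^Cw_c .$$

**Theorem III.2.** *For fixed $C$ and $M$, $D^*(\gamma)=\Theta(\gamma^{1/\beta})$ as $\gamma\to\infty$.*

The theorem follows from Lemmas III.3 and III.4. We begin with the lower bound.

**Lemma III.3.** *Every volatile strategy satisfies $\mathbb E_\infty T\le Kd_P^{\,\beta}$.*

*Proof.* See Appendix B. ∎

We now describe a scheme that meets this bound. When its deficit is at most $c(j)$, the sensor can *park* at state $j$ as follows. It samples until a slot that starts with deficit $c(j)$ and brings no energy. It stays idle in that slot and writes the register value of $j$. The deficit rises by at most one per slot, so the next cycle starts in state $j$.

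A *ladder* is a list of distinct states, called rungs $1,\dots,R'$, whose deficits satisfy $c_i\le c_{i+1}\le c_i+1$. A cycle from rung $i$ starts parking at rung $i$ and feeds the samples to a sequential test. If parking ends before the test decides, the sensor remains on rung $i$. Otherwise it acts as follows.

1. If the test decides "change", the sensor parks at rung $i+1$ instead, or raises the alarm if $i=R'$.
2. If the test decides "no change", $i>1$, and the deficit is at most $c_{i-1}$, the sensor parks at rung $i-1$ instead. For $i=1$ it continues parking at rung $1$.
3. If the test decides "no change" and the deficit equals $c_i=c_{i-1}+1$, the sensor looks at the next arrival $\nu$. If $\nu=0$, it idles and remains on rung $i$. If $\nu=1$, it idles and writes the register value of rung $i-1$. If $\nu\ge2$, it samples and then parks at rung $i-1$.

**Lemma III.4.** *Let the ladder consist of all $R$ states, in order of increasing deficit. On a rung of deficit $c$, use the sequential probability ratio test with thresholds $(\log D)/\alpha_c^+$ and $-(\log D)/\alpha_c^-$. Then $d_L\le KD$ and $\mathbb E_\infty N\ge D^\beta/K$ for all large $D$.*

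*Proof.* See Appendix C. ∎

**Remark III.5.** For Bernoulli arrivals with parameter $p$, every $\rho_c$ equals $p$. Then $\beta$ depends on $C$ and $M$ only through $M(C+1)$, so battery levels and register values are interchangeable. The immediate allocation $\mu=\nu$ of [1] never changes the battery level. With any stopping rule, it is therefore a strategy for the model with $C=0$, and it is suboptimal by a power of $\gamma$ for every $C\ge1$.

## IV. Battery Capacity Required for Logarithmic Delay

Even without energy or memory constraints, the delay is at least of order $\log\gamma$ [15]. We now let $C$ and $M$ depend on $\gamma$ and ask when this order can be reached. In this section and Appendices D and E, the arrivals are bounded with mean $m$, and $K$ does not depend on $C$ or $M$. For $m>1$, let $\theta$ be the positive root of $\mathbb Ee^{\theta(1-\nu_1)}=1$.

**Theorem IV.1.** *As $\gamma\to\infty$, the following hold.*

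1. *If $m<1$, then $D^*(\gamma)=O(\log\gamma)$ if and only if $M(C+1)=\Omega(\log\gamma)$.*
2. *If $m=1$, then $D^*(\gamma)=O(\log\gamma)$ if and only if $M(C+1)^3=\Omega(\log\gamma)$.*
3. *If $m>1$, then $D^*(\gamma)=O(\log\gamma)$ if $Me^{\theta C}=\Omega(\log\gamma)$, and only if $M(C+1)e^{\theta C}=\Omega(\log\gamma)$.*

For fixed $M$, the required capacity is thus of order $\log\gamma$ in the first case and $(\log\gamma)^{1/3}$ in the second. In the third it is $(1+o(1))\theta^{-1}\log\log\gamma$.

For the proof, define the following quantities.

| | $m<1$ | $m=1$ | $m>1$ |
|---|---|---|---|
| $\tau(C)$ | $1$ | $(C+1)^2$ | $\lceil e^{\theta C}\rceil$ |
| $\Lambda(C)$ | $C+1$ | $(C+1)^3$ | $e^{\theta C}$ |

**Lemma IV.2.** *For all $C$ and $M$, every volatile strategy with $d_P\le D$ satisfies*
$$\log\mathbb E_\infty T\le\log(3D)+KR\tau\log\Big(e+\frac D{R\tau}\Big),\qquad\tau=\tau(C).$$

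*Proof.* See Appendix D. ∎

**Lemma IV.3.** *If $M\Lambda(C)=\Omega(\log\gamma)$, there are volatile strategies with $\mathbb E_\infty N\ge\gamma$ and $d_L=O(\log\gamma)$.*

*Proof.* See Appendix E. ∎

*Proof of Theorem IV.1.* Sufficiency is Lemma IV.3. For necessity, take $D=K_1\log\gamma$ in Lemma IV.2 and put $y=(\log\gamma)/(R\tau)$. For large $\gamma$ we get $y/2\le K\log(e+K_1y)$. Hence $y$ is bounded, that is, $R\tau=\Omega(\log\gamma)$. ∎

## V. Examples

Consider a Gaussian mean shift with Kullback–Leibler divergence $I$, for which $\psi(u)=e^{Iu(u+1)}$. Take $I=\frac12\log2$ and $M=1$.

In the first example, the arrivals are Bernoulli with $p=1/2$. Then $\alpha_c^+=1$ and $\alpha_c^-=2$, so $\beta=2+3C/2$. The optimal delay has order $\gamma^{1/2}$, $\gamma^{1/5}$ and $\gamma^{1/8}$ for $C=0$, $2$ and $4$. Under the immediate allocation, the best order is $\gamma^{1/2}$ for every $C$.

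In the second example, $\nu_k$ is $0$ or $2$ with equal probability, so $m=1$. The vector with entries $\cos\frac{(2y+1)\pi}{2(2c+3)}$ is a positive eigenvector of $Q_c$, and $\rho_c=\cos\frac\pi{2c+3}$. This gives $\beta=2$, $5.04$ and $9.97$, to two decimals, for $C=0$, $1$ and $2$. As $C\to\infty$ we have $\beta\sim8IC^3/(3\pi^2)$, in line with the cube in Theorem IV.1.

## VI. Conclusion

When unpowered slots erase the working memory, the minimax detection delay is a power of the ARL, and we have found the exponent for every battery, register and i.i.d. arrival law. We have also found the battery size at which the delay becomes logarithmic. The constant factor in Theorem III.2 is not determined here, and a factor $C+1$ separates the two conditions in part 3 of Theorem IV.1.

## Appendix A. Proof of Proposition III.1

(a) The matrix $Q_c$ is a principal submatrix of $Q_{c+1}$, which gives monotonicity. A run of $c+1$ zero arrivals ends the chain from any start, so $\rho_c<1$.

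If $P(\nu_1\ge2)>0$, then $Q_c$ is irreducible. It has a positive right eigenvector for $\rho_c$, and this gives $q_c(n)\asymp\rho_c^n$. Otherwise $Q_c$ is triangular with diagonal $1-p_0$. The chain started at $c$ then stays there until it ends, and $q_c(n)=\rho_c^n$.

(b) On the deficits accessible from $y$, there is a positive vector $\phi$ with $Q_c\phi\le\rho\phi$. For $\rho>\rho_c$, take $\phi=\sum_n\rho^{-n}Q_c^n\mathbf1$. For $\rho=\rho_c$, take the eigenvector above, or $\phi(c)=1$ in the triangular case. With $u=\pm\alpha^\pm(\rho)$, the process
$$e^{uS_n}\phi(Y_{n-1})\mathbf 1\{\zeta_c(y)\ge n\},\qquad n\ge1,$$
is a supermartingale with respect to $\sigma(X_1,\dots,X_n,\nu_1,\dots,\nu_{n-1})$, because $\rho\psi(u)=1$. The maximal inequality gives the claim for $x\ge0$. For $x<0$ the claim is trivial. ∎

## Appendix B. Proof of Lemma III.3

The proof uses an estimate for one cycle, a combinatorial fact, and the matrix-tree theorem.

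For a nonempty set $A$ of states, put
$$c(A)=\max_{j\in A}c(j),\qquad \alpha_A^\pm=\alpha^\pm\big(\rho_{c(A)}+\varepsilon(|A|-1)\big),\qquad w_A=\frac1{\alpha_A^+}+\frac1{\alpha_A^-}.$$
Fix $\varepsilon>0$ so small that $\rho_C+\varepsilon R<1$ and
$$w_A\le\sum_{j\in A}w_{c(j)}\quad\text{for all }A.\tag{1}$$
This is possible because (1) is an equality for singletons, and is strict at $\varepsilon=0$ for larger sets. Note that $\alpha_A^\pm$ strictly decreases when $A$ is enlarged, and that $\alpha_A^-\le\alpha_0^-$.

**Proposition B.1.** *Consider one cycle that starts in a state of $A_1$, where $A_1\subsetneq\dots\subsetneq A_n$. Let $B_k$ be the event that it ends with the alarm or in a state outside $A_k$. Let $z_1,\dots,z_n\ge0$ and $Z_k=z_1+\dots+z_k$, and suppose that $P_1(B_k)\le Re^{-Z_k}$ for all $k$. Then every event $F\subset B_n$ determined by the cycle satisfies*
$$P_\infty(F)\le K\exp\Big(-\sum_k(1-1/\alpha_{A_k}^-)z_k\Big).\tag{2}$$
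*If also $P_1(F)\ge e^{-Z_n}$, then*
$$P_\infty(F)\ge K^{-1}\exp\Big(-\sum_k(1+1/\alpha_{A_k}^+)z_k\Big).\tag{3}$$

*Proof.* For $1\le k\le n$, let $\sigma_k$ be the first slot after which the deficit exceeds $c(A_k)$ or the cycle is over. Let $\sigma_0=0$, and let $\sigma_{n+1}$ be the last slot of the cycle.

Let $G_k$ be the union of $B_k$ and the event that the deficit exceeds $c(A_k)$ during the cycle, and let $G_0$ be the sure event. These events decrease, and $G_k$ is determined at time $\sigma_k$. Once the deficit exceeds $c(A_k)$, a run of $C+1$ zero arrivals forces $B_k$. Hence
$$P_1(G_k)\le p_0^{-(C+1)}P_1(B_k)\le Ke^{-Z_k}.\tag{4}$$

Fix a sign. Put $\alpha_k=\alpha_{A_k}^\pm$ for $k\le n$ and $\alpha_{n+1}=\alpha^\pm(\rho_C+\varepsilon R)$, so that $\alpha_1>\dots>\alpha_{n+1}$. Let $U_k$ be the log likelihood ratio of the samples of the cycle up to $\sigma_k$. Proposition III.1(b) gives, for all real $x$,
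$$P_1\big(\pm(U_k-U_{k-1})>x\mid\mathcal F_{\sigma_{k-1}}\big)\le Ke^{-\alpha_kx}.\tag{5}$$
The case $\rho=\rho_c$ of that proposition is needed only when $k=1$ and $A_1$ is a singleton. The cycle then starts at deficit $c(A_1)$, as required.

Put $z_{n+1}=0$, $Z_{n+1}=Z_n$ and $V_k=\pm U_k-\sum_{i\le k}z_i/\alpha_i$. We claim that for $1\le k\le n+1$ and all real $x$,
$$P_1(G_{k-1},\,V_k>x)\le Ke^{-Z_k-\alpha_kx}.\tag{6}$$
For $k=1$ this is (5). Suppose it holds for some $k\le n$. Since $\alpha_{k+1}<\alpha_k$, integrating (6) over $x\ge0$ and using (4) gives
$$\mathbb E_1[e^{\alpha_{k+1}V_k};G_k]\le Ke^{-Z_k}.$$
By (5),
$$P_1(G_k,\,V_{k+1}>x)\le Ke^{-z_{k+1}-\alpha_{k+1}x}\,\mathbb E_1[e^{\alpha_{k+1}V_k};G_k],$$
which proves (6) for $k+1$.

Now use $P_\infty(F)=\mathbb E_1[e^{-U_{n+1}};F]$ and $F\subset G_n$. With the minus sign we have $\alpha_{n+1}>1$. So (4) and (6) give $\mathbb E_1[e^{V_{n+1}};G_n]\le Ke^{-Z_n}$, and (2) follows.

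With the plus sign, choose a constant $x$ that makes the right side of (6), for $k=n+1$, at most $e^{-Z_n}/2$. Then $U_{n+1}\le x+\sum_kz_k/\alpha_k$ on a part of $F$ whose $P_1$-probability is at least $e^{-Z_n}/2$. This gives (3). ∎

Consider next a directed graph on a finite set of nodes and an extra vertex $\Delta$, with costs $x(i,j)\in[0,\infty]$. Assume that $\Delta$ can be reached from every node at finite cost. An edge $(i,j)$ *leaves* a set $A$ if $i\in A$ and $j\notin A$. A *tree* assigns one outgoing edge to each node so that all paths lead to $\Delta$. An *$i$-forest* assigns one to each node except $i$ so that all paths lead to $i$ or $\Delta$. A family of sets is *laminar* if any two members are nested or disjoint.

The following is the dual construction of Edmonds [12]. We include a proof because we need part (c).

**Proposition B.2.** *There is a laminar family of nonempty sets of nodes, containing all singletons, with weights $z_A\ge0$ such that:*

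*(a) every edge satisfies $x(i,j)\ge\sum_{A\text{ left by }(i,j)}z_A$, and is called tight if equality holds;*

*(b) some tree of tight edges leaves each member exactly once;*

*(c) for each node $i$, some $i$-forest has cost $\sum_{A\not\ni i}z_A$.*

*Proof.* Start with the singletons. Whenever a member $A$ is created, give it the largest weight allowed by (a), and choose a tight edge $e_A$ that leaves it. If the edges $e_A$ of some maximal members form a directed circuit among those members, create their union. Repeat until the edges of the maximal members lead to $\Delta$.

For every member $A$ and node $i\in A$, there is a tree of tight edges that spans $A$ and is rooted at $i$, with the following property. It leaves each smaller member once if that member does not contain $i$, and never otherwise. This follows by induction. Use the edges $e_{A'}$ of the circuit that formed $A$, omitting that of the part which contains $i$. Root that part at $i$, and root each other part $A'$ at the tail of $e_{A'}$. These edges lie inside $A$, so they stay tight as larger members are created.

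The same construction, applied to the maximal members with all their edges $e_A$, gives (b). Omitting the edge of the maximal member that contains $i$, and rooting that member at $i$, gives (c). ∎

**Theorem B.3** (matrix-tree theorem [13], [16]). *Consider a finite Markov chain that is absorbed at $\Delta$ from every node. Give each tree and each $i$-forest the product of its transition probabilities as weight. The mean number of visits to $i$, starting from $i$, equals the total weight of the $i$-forests divided by the total weight of the trees.*

We now prove Lemma III.3. Let $D=d_P<\infty$. The initial states of successive cycles form a Markov chain, absorbed at the alarm $\Delta$. Let $a(i,j)$ and $b(i,j)$ be its transition probabilities under $f_1$ and $f_0$. They have the same support.

*Step 1: a state with short delay and long run length.* Let $h_j$ be the mean time to the alarm under $f_1$, from the start of a cycle in state $j$. Let $n_j$ be the mean number of cycles started in $j$ under $P_\infty$. For each $t$,
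$$\sum_jP_\infty(\text{a cycle starts at }t\text{ in state }j)\,h_j\le D\,P_\infty(T\ge t).$$
So $\Delta$ is accessible from every state that can be visited, and $\mathbb E_\infty T<\infty$. Summing over $t$ gives $\sum_jn_jh_j\le D\,\mathbb E_\infty T$. Cycles have bounded mean length, so a state $r$ that maximizes $n_j$ satisfies
$$\mathbb E_\infty T\le Kn_r,\qquad h_r\le KD .$$

Merge $r$ and all states $j$ with $h_j>h_r$ into one node, still called $r$, whose outgoing transitions are those of the state $r$. The other states remain nodes. We keep the names $a,b$ for the merged chains, and we write $g_a(i),g_b(i)$ for their mean numbers of visits to $i$ starting from $i$.

The inequality $h_i\ge1+\sum_ja(i,j)h_j$ survives the merger. Hence the $a$-chain is absorbed from any node in at most $h_r$ steps on average. The merger can only lower the probability that the $b$-chain, started at $r$, is absorbed before it returns to $r$. Therefore
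$$g_a(i)\le KD\ \text{ for all nodes }i,\qquad \mathbb E_\infty T\le Kg_b(r).\tag{7}$$

*Step 2: the delay constraint.* Apply Proposition B.2 with $x(i,j)=-\log a(i,j)$. Every tree leaves every member, so its $a$-weight is at most $\exp(-\sum_Az_A)$. Part (c) and Theorem B.3 then give $g_a(i)\ge K^{-1}\exp(\sum_{A\ni i}z_A)$. By (7),
$$\sum_{A\ni i}z_A\le\log(KD)\quad\text{for all nodes }i.\tag{8}$$

*Step 3: the run length.* Regard each member as a set of original states. The members left by an edge $(i,j)$ form a chain $A_1\subsetneq\dots\subsetneq A_n$, which is an initial segment of the chain of members containing $i$. Any edge from $i$ that leaves $A_k$ also leaves $A_1,\dots,A_{k-1}$. By Proposition B.2(a), the hypothesis of Proposition B.1 therefore holds with $z_k=z_{A_k}$. So (2) bounds $b(i,j)$ from above for every edge, and (3) bounds it from below for every tight edge.

An $r$-forest leaves every member that does not contain $r$. Its $b$-weight is thus at most
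$$K\exp\Big(-\sum_{A\not\ni r}(1-1/\alpha_A^-)z_A\Big).$$
The tree in Proposition B.2(b) has $b$-weight at least
$$K^{-1}\exp\Big(-\sum_A(1+1/\alpha_A^+)z_A\Big).$$
Theorem B.3, (1) and (8) now give
$$\log g_b(r)\le K+\sum_Aw_Az_A+\sum_{A\ni r}\Big(1-\frac1{\alpha_A^-}\Big)z_A\le K+\Big(\sum_jw_{c(j)}+1-\frac1{\alpha_0^-}\Big)\log(KD).$$
The sum over $j$ runs over all $R$ states, so the last bracket equals $\beta$. Together with (7), this proves the lemma. ∎

## Appendix C. Proof of Lemma III.4

We first record some facts about any ladder. Let $u_i$ and $v_i$ be the probabilities that a cycle from rung $i$ ends on rung $i+1$ and on rung $i-1$, where rung $R'+1$ is the alarm. Suppose the test needs $\kappa$ samples. It is completed exactly when $\zeta_{c_i}(c_i)>\kappa$, and $\zeta_{c_i}(c_i)$ is independent of the samples. Hence, under either density,
$$u_i=\mathbb E[q_{c_i}(\kappa);\text{ change}],\qquad 1-p_0\le\frac{v_i}{\mathbb E[q_{c_i}(\kappa);\text{ no change}]}\le1\quad(i>1).\tag{9}$$

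The mean number $e_i$ of cycles needed to get from rung $i$ to rung $i+1$ satisfies
$$e_1=1/u_1,\qquad e_i=(1+v_ie_{i-1})/u_i.\tag{10}$$
A cycle from a rung takes a sample with probability at least $1-p_0$. Its mean length is at most $\ell=\max_i\mathbb E\zeta_{c_i+1}(c_i)$. Starting from any rung, we therefore have
$$\mathbb E_\infty N\ge\frac{1-p_0}{u_1}\prod_{i=2}^{R'}\frac{v_i}{u_i},\qquad \mathbb E_1T\le\ell\sum_{i=1}^{R'}e_i.\tag{11}$$
The first bound uses the probabilities under $f_0$, and the second those under $f_1$.

Now take the test of Lemma III.4 on a rung of deficit $c$. Let $P^\pm$ be the law under which the samples have density $\rho_cf_1L^{\pm\alpha_c^\pm}$. For an event $F$ determined by the test,
$$\mathbb E_1[\rho_c^\kappa;F]=\mathbb E^\pm[e^{\mp\alpha_c^\pm S_\kappa};F],\qquad \mathbb E_\infty[\rho_c^\kappa;F]=\mathbb E^\pm[e^{(\mp\alpha_c^\pm-1)S_\kappa};F].$$
Under $P^+$, the increments of $S_n$ have positive mean and finite variance. As $D\to\infty$, the walk therefore exits at the upper threshold with probability tending to one, and the overshoot on that event has bounded mean [17]. The same holds for $P^-$ and the lower threshold.

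Proposition III.1(a) and (9) now give
$$u_i\asymp v_i\asymp D^{-1}\quad\text{under }f_1,$$
$$u_i\asymp D^{-1-1/\alpha_{c_i}^+},\qquad v_i\asymp D^{-1+1/\alpha_{c_i}^-}\quad\text{under }f_0,$$
where the statements about $v_i$ are for $i>1$.

By (10) and (11), the mean time to the alarm under $f_1$ is at most $KD$ from any rung. The cycle in progress at the change adds a bounded mean time, so $d_L\le KD$. Since $c_1=0$, (11) also gives
$$\mathbb E_\infty N\ge K^{-1}D^{1+1/\alpha_0^+}\prod_{i=2}^RD^{w_{c_i}}=K^{-1}D^\beta.\qquad∎$$

## Appendix D. Proof of Lemma IV.2

**Proposition D.1.** *For $0\le y\le c$,*
$$\mathbb E\zeta_c(y)\le\begin{cases}(c+1-y)/(1-m),&m<1,\\ ((c+1)^2-y^2)/p_0,&m=1,\\ Ke^{\theta c},&m>1.\end{cases}$$

*Proof.* Let $\xi=1-\nu_1$. In each case we give a function $g$ whose drift $\mathbb Eg((y+\xi)^+)-g(y)$ has a positive lower bound. The chain is at $c+1$ at time $\zeta_c(y)$, so optional stopping then gives the claim.

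For $m<1$, take $g(y)=y$. The drift is at least $1-m$.

For $m=1$, take $g(y)=(y^+)^2$. The quantity $g(y+\xi)-g(y)-2y\xi$ is nonnegative by convexity and equals $1$ when $\xi=1$. The drift is therefore at least $p_0$.

For $m>1$, let $\bar\nu$ bound the arrivals, and take $g(y)=e^{\theta y}-\epsilon y$ with $\epsilon=\theta e^{-\theta\bar\nu}$. This function increases on $[-\bar\nu,\infty)$, so the drift is at least $\epsilon(m-1)$. ∎

Fix $t$ with $P_\infty(T\ge t)>0$. Let $\hat P_1$ and $\hat P_0$ be the laws $P_t$ and $P_\infty$ conditioned on $T\ge t$. Put $W=\lceil2D\rceil$. By Markov's inequality, $\hat P_1(T<t+W)\ge1/2$.

Cut the slots from $t$ on into blocks $0,1,2,\dots$. A block ends at the alarm, or at the first idle slot by which it has lasted at least $\tau$ slots. Each block after block $0$ begins with a new cycle, so its conditional law depends only on its initial state. Let $\mathcal A$ be the event that $T<t+W$ and that the alarm occurs in one of the blocks $0,\dots,R$.

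*Step 1: erasing loops.* If $T<t+W$, the alarm occurs in a block of index at most $n=\lfloor W/\tau\rfloor$. Keep block $0$. After a kept block that ends in state $j$, keep the last block that starts in state $j$. The kept blocks after block $0$ start in distinct states, so there are at most $R$ of them. Joined together, the kept blocks form a trajectory in $\mathcal A$.

Fix indices $1\le i_1<\dots<i_r\le n$. On the event that block $i_k$ starts in the state where the previous chosen block ended, it has the conditional law of an immediate successor of that block. By successive conditioning, the probability that blocks $0,i_1,\dots,i_r$ join up into a trajectory in $\mathcal A$ is at most $\hat P_1(\mathcal A)$. Hence
$$\frac12\le\hat P_1(\mathcal A)\sum_{r\le R}\binom nr\le\hat P_1(\mathcal A)\Big(\frac{e(n+R)}R\Big)^R.\tag{12}$$

*Step 2: few blocks carry little evidence.* Let $H$ be the total length of the blocks $0,\dots,R$ that occur. We claim that, whatever the density of the samples from $t$ on,
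$$\mathbb E\big[e^{H/(K\tau)}\mid T\ge t\big]\le e^{KR}.\tag{13}$$

If $m<1$, these blocks contain at most $R+1$ idle slots. So $H\ge x$ requires the first $x$ arrivals to total at least $x-R-1-C\ge x-2R$. This has probability at most $e^{2\eta R}(\mathbb Ee^{\eta(\nu_1-1)})^x$ for any $\eta>0$. Choosing $\eta$ with $\mathbb Ee^{\eta(\nu_1-1)}<1$ gives (13).

If $m\ge1$, Proposition D.1 shows that, from any history, the current cycle ends within $K\tau$ slots with probability at least $1/2$. Each block length therefore has a conditionally geometric tail on the scale $\tau$, and (13) follows.

Let $U$ be the log likelihood ratio of the samples in these blocks. For small $s>0$ we have $0\le\log\psi(s)\le Ks$. Take $s=1/(K'\tau)$ with $K'$ a large constant. Changing the density to $f_1L^s/\psi(s)$ and applying (13) gives $\hat{\mathbb E}_1e^{sU}\le e^{KR}$.

*Step 3: change of measure.* Since $\hat P_0(\mathcal A)=\hat{\mathbb E}_1[e^{-U};\mathcal A]$, Hölder's inequality gives
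$$\hat P_1(\mathcal A)^{1+s}\le\hat{\mathbb E}_1[e^{sU}]\;\hat P_0(\mathcal A)^s .$$
Combining this with (12), we obtain
$$P_\infty(T<t+W\mid T\ge t)\ge e^{-B},\qquad B=KR\tau\log\Big(e+\frac D{R\tau}\Big).$$
This holds for every $t$, so $\mathbb E_\infty T\le We^B\le3De^B$. ∎

## Appendix E. Proof of Lemma IV.3

Here constants may also depend on the constant in the hypothesis. Consider the test that takes $n$ samples and decides "change" when $S_n>0$. Both of its error probabilities are at most $\delta^n$, where $\delta=\psi(-1/2)<1$. Put $n_*=\lceil\log\gamma/\log(1/\delta)\rceil$.

If $C\ge n_*$, the sensor idles until it holds $n_*$ units and then runs the test with $n=n_*$. It raises the alarm on "change", and otherwise idles and repeats. This gives $\mathbb E_\infty N\ge\gamma$ and $d_L=O(\log\gamma)$. From now on assume $C<n_*$.

Choose $C'\le C$ and $M'\le M$ with $M'\Lambda(C')=\Theta(\log\gamma)$. This is possible because raising either parameter by one multiplies the product by a bounded factor. Build a ladder from $M'$ register values and the following deficits: all those in $[C'/2,C']$ if $m\le1$, and only $C'$ if $m>1$. The number of rungs then satisfies $R'\tau(C')=\Theta(\log\gamma)$.

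In a state off the ladder, the sensor idles if its deficit exceeds $C'$, and otherwise parks at the last rung. By Proposition D.1, it reaches the start of a cycle on a rung, or the alarm, within mean time $O(C+\Lambda(C'))=O(\log\gamma)$ from any history.

On every rung use the test above, with $n=O(\tau(C'))$ chosen so that
$$\delta^n\le\tfrac13,\qquad(1-p_0)(1-\delta^n)\ge\delta^{n/2},\qquad(1-p_0)\,\delta^{-nR'/2}\ge\gamma .$$
Under $f_0$, (9) gives $1/u_1\ge\delta^{-n}$ and $v_i/u_i\ge\delta^{-n/2}$. Hence $\mathbb E_\infty N\ge\gamma$ by (11).

Under $f_1$, put $q=\min_iq_{c_i}(n)$. Then $u_i\ge2q/3$ and $v_i/u_i\le1/2$, so $e_i\le3/q$ by (10). Therefore
$$d_L\le O(\log\gamma)+3R'\ell/q.\tag{14}$$

It remains to bound $\ell/q$. Let $\Xi_k=\sum_{i\le k}(1-\nu_i)$. The event $\{\zeta_c(c)>n\}$ is the intersection of
$$\mathcal B=\{\Xi_k\le0\text{ for all }k\le n\}\quad\text{and}\quad\mathcal C=\{\Xi_k-\Xi_i\le c\text{ for all }0\le i\le k\le n\}.$$
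Both events are increasing in the independent arrivals. Harris's inequality [18], which says that such events are positively correlated, gives $q_c(n)\ge P(\mathcal B)P(\mathcal C)$.

*Case $m<1$.* Here $n=O(1)$, so $q\ge(1-p_0)^n\ge1/K$. Proposition D.1 gives $\ell\le K$.

*Case $m=1$.* Here $n\le K(c+1)^2$ on every rung. For a nondegenerate centered walk with finite variance, $P(\mathcal B)\ge1/(K\sqrt n)$ [19, XII.7 and XVIII.5]. Also $P(\mathcal C)\ge1/K$. This follows from Donsker's theorem for large $c$, and from $P(\mathcal C)\ge(1-p_0)^n$ for the remaining finitely many $c$. Thus $q\ge1/(K(C'+1))$. Proposition D.1 gives $\ell\le4(C'+1)/p_0$.

*Case $m>1$.* The process $e^{\theta\Xi_k}$ is a martingale, so $P(\sup_k\Xi_k\ge x)\le e^{-\theta x}$. Hence $P(\mathcal B)\ge1-e^{-\theta}$. Applying Harris's inequality over the starting index $i$ gives
$$P(\mathcal C)\ge(1-e^{-\theta(C'+1)})^n\ge1/K,$$
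because $n=O(e^{\theta C'})$. Thus $q\ge1/K$. Proposition D.1 gives $\ell\le Ke^{\theta C'}$.

In all three cases $\ell/q\le K\tau(C')$. So (14) gives $d_L=O(\log\gamma)$. ∎
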